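# Symmetric hopping adds unbounded information to receptor counts for mixtures of three or more ligands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical receptors that pass bound ligands to one another have correlated absorption counts. For two receptors and one ligand species, Singh, Tchernookov, and Nemenman found that these correlations do not help, and that summing the counts loses almost nothing. We determine how far this extends. Consider $N$ identical receptors that count absorptions over a time $t$ in a mixture of $m$ ligands. The ligands differ only in their known unbinding rates, and their concentrations have a smooth, compactly supported prior. For fixed kinetic rates and all $t$ above a threshold independent of $N$, the largest gain in mutual information that symmetric hopping can give over independent receptors is

$$\frac12\sum_{k=3}^m\ln\min(N,t^{k-2})+O(1).$$

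The gain is thus bounded for one or two ligands and unbounded for three or more. Chains of $m-1$ receptors attain it up to the $O(1)$ term, and summing their counts loses $\frac{m-1}{2}\ln N+O(1)$ nats.

## Introduction

Cells infer their chemical surroundings from random binding events, and the accuracy of this inference is well understood for one receptor and one ligand [1]. The value of interactions among receptors is less clear. In neural coding, the sign rule says that noise correlations help when they oppose signal correlations [2]. Mechanistic models of receptors have been less encouraging. For example, cooperative coupling does not improve the long-time signal-to-noise ratio in the models of Ref. [3].

Singh, Tchernookov, and Nemenman [4] solved a model in which a ligand hops between two identical absorbing receptors. Hopping anticorrelates the counts, but it also raises their variances, and the two effects on the information cancel at Gaussian order. Their simulations showed a small residual loss. They also found that, at long times, the sum of the counts is almost as informative as the pair.

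Real receptors bind several ligand species. One receptor type can resolve such a mixture if binding durations are measured or proofread [5–7], or if the receptor has several kinds of output [8]. Here each receptor reports a single integer, which records neither the species nor the times of absorption.

We show that hopping then has an unbounded benefit once there are three ligands. The covariances of the counts sample a Laplace transform of the residence times at frequencies set by the hopping rates. They thereby retain kinetic information that independent counts lose as they become Gaussian. We also prove a matching bound for all symmetric hopping networks, uniform in their size and hopping rates. To our knowledge, both the construction and this bound are new.

## Background

For Gaussian responses with mean $\bar r$ and covariance $\Sigma$, the Fisher information along a direction in stimulus space is

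$$J=\partial\bar r^{\,T}\Sigma^{-1}\partial\bar r+\tfrac12\operatorname{tr}\left[(\Sigma^{-1}\partial\Sigma)^2\right].$$

The sign rule, and the cancellation in Ref. [4], concern the first term. The second term is known to let stimulus-dependent covariances carry information [9]. Identical independent Gaussian sensors reveal only two functions of the stimulus, their mean and their variance. Correlated pairs can reveal a third.

This suggests a threshold at three ligands but does not prove one. The covariance must be derived from the kinetics. Moreover, counts are not exactly Gaussian, and a large population can detect their higher cumulants. The loss of such information under long windows and under thinning has been studied for related counting models [10, 11]. We need bounds that hold jointly in the population size and the observation time.

## The Model

Receptor $i$ is either empty, $x_i=0$, or holds one molecule of species $x_i\in\{1,\dots,m\}$. An empty receptor binds species $\alpha$ at rate $a_\alpha=k_{\rm in}^\alpha$, which is proportional to its concentration. A bound molecule unbinds at rate $k_{\rm off}^\alpha$ and is absorbed at rate $c=k_{\rm abs}$. We call either event an *exit*. The molecule hops from $i$ to an empty receptor $j$ at rate $h_{ij}=h_{ji}\ge0$. Neither $c$ nor $h_{ij}$ depends on the species. The model of Ref. [4] is the case $N=2$, $m=1$.

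The exit rates $r_\alpha=k_{\rm off}^\alpha+c$ are known and distinct. We choose the unit of time so that

$$0<c\le c_0<1=r_1<r_2<\dots<r_m .$$

The system starts in its steady state, and $Q_i$ is the number of absorptions at $i$ during $[0,t]$. The signal $a=(a_1,\dots,a_m)$ has a prior density whose square root is $C^1$. It is supported in the interior of a compact box $\Theta\subset(0,\infty)^m$. We write $I_h=I[Q;a]$, so that $I_0$ refers to independent receptors. The Fisher information along a direction $u$ in signal space is $J(u)$.

The constants $C$, $t_0\ge1$, and $O(1)$ may depend on the $r_\alpha$, on $c_0$, on the prior, and on any cluster of receptors that has been fixed. They never depend on $N$ or $t$. They depend on $c$ only where we say "for fixed $c$."

## Solution

The chain $x$ is reversible with respect to a product measure $\pi$, whose one-site probabilities are

$$\pi_0=q=1-p,\qquad \pi_\alpha=p\mu_\alpha,\qquad\text{where}\quad a_\alpha=p\mu_\alpha r_\alpha/q,\quad\sum_\alpha\mu_\alpha=1 .$$

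Thus the signal consists of an occupancy $p$ and a composition $\mu$. Given the trajectory of $x$, each exit of species $\alpha$ is independently an absorption with probability $c/r_\alpha$. The counts are also dominated by independent Poisson variables of mean $ct$.

Let $b_i=1\{x_i\ne0\}$, and let $x^{i\alpha}$ be $x$ with $x_i$ replaced by $\alpha$. The backward generator of $x$ is $L=\sum_iL_i+H$, where $H$ describes hopping. As in Ref. [4], we tag the absorptions. With $A_if(x)=b_if(x^{i0})$,

$$G_t(y)\equiv\mathbb E\prod_i(1+y_i/c)^{Q_i}=\pi\, e^{t(L+\sum_i y_iA_i)}1. \tag{1}$$

The right side does not depend on $c$.

For a fixed cluster, zero is a simple eigenvalue of $L$. By analytic perturbation theory, $\Lambda_t=t^{-1}\ln G_t$ is holomorphic in $(y,a)$ on a fixed complex neighborhood of $\{0\}\times\Theta$ for $t\ge t_0$. It converges uniformly there to the leading eigenvalue $\Lambda$. Its derivatives are therefore bounded, and every cumulant of the counts is $O(ct)$.

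Just after an absorption at $i$, the state has law $\pi(\cdot\mid b_i=0)$. A time $s$ later, the absorption rate at $j$ differs from its mean by $-(c/q)\operatorname{cov}(b_i(0),b_j(s))$. Integrating over pairs of times gives

$$\mathbb E Q_i=cpt,\qquad \operatorname{var}(w\cdot Q)=cpt\,|w|^2-\frac{c^2p}{q}\operatorname{var}\int_0^t w\cdot b\,ds \tag{2}$$

for every network and every real vector $w$. In particular, with $Q_+=\sum_iQ_i$, the estimator $Q_+/(Nct)$ of $p$ has mean square error at most $1/(Nct)$.

We use four lemmas, proved in the Supplementary Information. The first converts estimation bounds into mutual information.

**Lemma 1.** *Let $\Phi^{(t)}:\Theta\to\mathbb R^m$ be holomorphic on a fixed complex neighborhood of $\Theta$, and converge uniformly there to $\Phi$. The following hold for $t\ge t_0$.*

*(a) If $\Phi$ has a smooth left inverse, then $\Phi^{(t)}$ is a coordinate system on $\Theta$ with uniformly bounded distortion. If the Fisher information along its $k$th coordinate is at most $j_k$ on $\Theta$, then $I\le\frac12\sum_k\ln(1+j_k)+C$.*

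*(b) If $\det D\Phi\not\equiv0$, and each $\Phi^{(t)}_k$ has an estimator with mean square error at most $1/j_k$, then $I\ge\frac12\sum_k\ln(1+j_k)-C$.*

The second supplies estimators, and the third limits what one count can reveal.

**Lemma 2.** *In a fixed cluster, fix complex weights with $\sum_iw_i=0$. Let $Z_k$ be the coefficient of $\zeta^k$ in $\prod_i(1+w_i\zeta)^{Q_i}$. Then $\mathbb E|Z_k|^2\le C(ct)^k$ for $k\le m$ and $t\ge t_0$.*

**Lemma 3.** *Observe one receptor of a fixed cluster, and let $1\le k\le m$. Suppose the first $k-1$ cumulants of its count have zero derivative along a unit direction $u$. Then, for every $t>0$,*

$$J(u)\le C\,c^k(1+t)^{2-k}.$$

These determine the information in independent receptors.

**Theorem 1.** *For all $N\ge1$, $t\ge t_0$, and $c\le c_0$,*

$$I_0=\frac12\sum_{k=1}^m\ln\left(1+Nc^kt^{2-k}\right)+O(1). \tag{3}$$

*Proof.* For one receptor, the eigenvalue equation for Eq. (1) is

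$$y=\Lambda\left(1+\frac1{W(\Lambda)}\right),\qquad W(\Lambda)=\sum_\alpha\frac{a_\alpha}{r_\alpha+\Lambda}.$$

Write $\Lambda_t(y)=\sum_k\kappa_k^{(t)}y^k$ and $\Lambda(y)=\sum_k\kappa_ky^k$, where $\kappa_1^{(t)}=\kappa_1=p$. By series inversion, $\kappa_1,\dots,\kappa_m$ smoothly determine the first $m$ Taylor coefficients of $W$. Up to sign these are $\sum_\alpha a_\alpha r_\alpha^{-k}$, which determine $a$ through a Vandermonde system. So Lemma 1 applies to $\Phi^{(t)}=(\kappa_1^{(t)},\dots,\kappa_m^{(t)})$.

The $k$th coordinate direction preserves the first $k-1$ cumulants. Fisher information adds over independent receptors, so Lemmas 3 and 1(a) give the upper bound.

For the lower bound, we already have an estimator of $p$. For $k\ge2$, weight $k$ receptors by the $k$th roots of unity. Equation (1) gives $\mathbb EZ_k=ktc^k\kappa_k^{(t)}$. Averaging $\operatorname{Re}Z_k/(ktc^k)$ over $\lfloor N/k\rfloor$ disjoint groups gives mean square error at most $C/(Nc^kt^{2-k})$ by Lemma 2. If $N<k$, the $k$th term of Eq. (3) is bounded and needs no estimator. Now apply Lemma 1(b). ∎

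We next construct a better array. The hopping Laplacian of a cluster is $(Kv)_i=\sum_jh_{ij}(v_i-v_j)$. Fix any cluster for which $K$ has at least $m-1$ distinct eigenvalues, counting zero. A chain of $m-1$ receptors with any positive hopping rate qualifies (for $m=1$, take one receptor). Fill the array with independent copies of the cluster, and leave any remaining receptors uncoupled.

**Theorem 2.** *For this array and all $N\ge1$, $t\ge t_0$, and $c\le c_0$,*

$$I_h\ge\frac12\ln(1+Nct)+\frac{m-1}2\ln(1+Nc^2)-C. \tag{4}$$

*Proof.* For a unit eigenvector $v$ of $K$ with eigenvalue $\lambda$, define

$$\tau_v^{(t)}=\frac1{2pqt}\operatorname{var}\int_0^tv\cdot b\,ds .$$

By Eq. (2), $v^T\Lambda_t''(0)v=-2p^2\tau_v^{(t)}$. Give two copies of the cluster the weights $(v,-v)$. Then $\mathbb EZ_2=-2tc^2p^2\tau_v^{(t)}$. By Lemma 2, averaging over disjoint pairs of copies estimates $p^2\tau_v^{(t)}$ with mean square error at most $C/(Nc^2)$. With fewer than two copies, the second term of Eq. (4) is bounded and needs no estimator.

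Choose eigenvectors for $m-1$ distinct eigenvalues, and set

$$\Phi^{(t)}=\left(p,\;p^2\tau_1^{(t)},\dots,p^2\tau_{m-1}^{(t)}\right).$$

By Lemma 1(b), it suffices to show that the limiting Jacobian $\det(\partial\tau/\partial\mu)$ is not identically zero.

Let $g$ solve $-Lg=\sum_iv_i(b_i-p)$, with $g=0$ on the empty configuration. As $t\to\infty$,

$$\tau_v^{(t)}\to\tau_v=\frac{\operatorname{cov}_\pi(v\cdot b,g)}{pq}=\sum_iv_i\big[\pi(g\mid b_i=1)-\pi(g\mid b_i=0)\big].$$

The equations for $g$ on nonempty configurations remain invertible at $p=0$, because the empty configuration is reachable from every state. Hence $\tau_v$ is rational in $(p,\mu)$ and regular at $p=0$.

At $p=0$, the values of $g$ on states with a single molecule of species $\alpha$ satisfy $(r_\alpha+K)g_\alpha=v$. Therefore

$$\tau_v\big|_{p=0}=\sum_\alpha\frac{\mu_\alpha}{r_\alpha+\lambda}. \tag{5}$$

Suppose $\sum_\alpha u_\alpha=0$ and $\sum_\alpha u_\alpha/(r_\alpha+\lambda)$ vanishes at $m-1$ distinct values of $\lambda$. Its numerator has degree at most $m-2$, so it vanishes identically, and $u=0$. The Jacobian is thus a nonzero rational function. ∎

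The dilute limit serves only to show that this function is nonzero. The theorem does not require low occupancy.

Could a larger or faster network do better? The main technical result rules this out. It also covers readouts that divide the receptors into $d$ nonempty pools and keep only the vector $Y$ of pool totals.

**Lemma 4.** *For fixed $c$, every symmetric network, every such pooling, and all $t\ge1$, the Fisher information of $Y$ satisfies $J(u)\le Cd$ along unit directions that preserve $p$. The constant does not depend on the network or the pools.*

**Theorem 3.** *Under the same conditions,*

$$I[Y;a]\le\frac12\ln(Nt)+\frac{m-1}2\ln d+C. \tag{6}$$

*Proof.* Use the coordinates $(p,\mu_1,\dots,\mu_{m-1})$. Lemma 4 covers the last $m-1$. Along $p$, even the full trajectory has Fisher information at most $CNt$. Its initial state contributes $O(N)$, and only the binding rates depend on the signal, contributing $O(N)$ per unit time. Apply Lemma 1(a). ∎

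Taking $d=N$ and comparing Eqs. (3), (4), and (6) gives the main result.

**Corollary.** *For fixed $c$, uniformly in $N\ge1$ and $t\ge t_0$,*

$$\boxed{\;\sup_{h\ \mathrm{symmetric}}I_h-I_0=\frac12\sum_{k=3}^m\ln\min\left(N,t^{k-2}\right)+O(1).\;} \tag{7}$$

*The array of Theorem 2 attains the supremum within $O(1)$, and it satisfies*

$$I[Q;a]-I[Q_+;a]=\frac{m-1}2\ln N+O(1). \tag{8}$$

For Eq. (8), we used $I[Q_+;a]=\frac12\ln(Nt)+O(1)$. This follows from Theorem 3 with $d=1$, and from Lemma 1(b) with only $p$ estimated.

Two further consequences show where the gain comes from. Fix a mixture at which the Jacobian in Theorem 2 is nonzero; this excludes only an algebraic hypersurface. Suppose the array contains at least two clusters. The Cramér–Rao inequality, applied to our estimators, gives $J(u)\ge Nc^2/C$ in every unit direction for all large $t$. Here the constants also depend on the mixture.

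First, independent receptors cannot match this by choosing a better window when absorption is rare. At every $t>0$, some direction preserves $m-1$ cumulants, and Lemma 3 gives $J(u)\le CNc^m$ along it. Hopping therefore improves the least Fisher eigenvalue by a factor of at least order $c^{2-m}$, even against the best window.

Second, the gain requires the correlations themselves. Take pairs with $m=3$, and replace their counts by independent variables with the same marginal. Lemma 3 applies to that marginal, so the least Fisher eigenvalue falls to $O(Nc^3/t)$.

## Discussion

For one ligand, both conclusions of Ref. [4] extend, up to an additive constant, to every symmetric network. For fixed rates and $t\ge t_0$, hopping gains only $O(1)$, and summing loses only $O(1)$. With two ligands, summing can lose an unbounded amount, although hopping still gains only $O(1)$. With three ligands, the gain from hopping is unbounded too. Copies of the original two-receptor model then gain $\frac12\ln\min(N,t)+O(1)$, and no symmetric network does better by more than a constant.

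Equation (5) explains the mechanism. A spatial mode relaxes through hopping at rate $\lambda$, in competition with exit at rate $r_\alpha$. Different modes therefore weight the species differently, and all of them can be read from second moments. Independent receptors must use cumulants up to order $m$, which fade with long windows or rare absorption.

We have not determined the $O(1)$ terms. Our results therefore do not decide the sign of the small single-ligand correction simulated in Ref. [4]. The constants may also be large when there are many ligands or when their unbinding rates are close. Finally, the upper bounds concern counts from one window. They do not cover time-resolved readouts, directed hopping, or species-dependent absorption or hopping.

## Supplementary Information

We write $S[\cdot]$ for discrete or differential entropy, as appropriate.

### A. Proof of Lemma 1

(a) The left inverse composed with $\Phi^{(t)}$ converges to the identity in $C^2$ on the convex set $\Theta$. For large $t$, $\Phi^{(t)}$ is therefore injective, and it and its inverse have bounded first and second derivatives. In these coordinates, the prior has bounded entropy and a bounded Fisher matrix $J_{\rm prior}$.

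Efroimovich's inequality [12] states that

$$S[\Phi^{(t)}\mid\text{data}]\ge\frac m2\ln(2\pi e)-\frac12\ln\det(J_{\rm prior}+\bar J),$$

where $\bar J$ is the prior average of the Fisher matrix of the data. Bounding the determinant by the product of its diagonal entries proves (a).

(b) When $j_k<1$, replace the estimator by zero. Every mean square error is then at most $C/(1+j_k)$. The Gaussian bound on entropy gives

$$I\ge S[\Phi^{(t)}]+\frac12\sum_k\ln(1+j_k)-C.$$

It remains to bound $S[\Phi^{(t)}]$ from below. Let $\Gamma_t=\det D\Phi^{(t)}$. Its limit is analytic and not identically zero, so at each point some directional derivative of finite order is nonzero. The same derivative of $\Gamma_t$ stays away from zero nearby for large $t$.

The sublevel lemma [13] says that if $|f^{(l)}|\ge1$ on an interval, with $l\ge1$, then $\{|f|\le\epsilon\}$ has length at most $C_l\epsilon^{1/l}$. By Fubini and compactness, $\{|\Gamma_t|<\epsilon\}$ has volume at most $C\epsilon^\gamma$ for some $\gamma>0$.

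The rest of $\Theta$ can be covered by $C\epsilon^{-m}$ balls of radius $\epsilon/C$, on each of which $\Phi^{(t)}$ is injective and $|\Gamma_t|\ge\epsilon/2$. The prior density is bounded, so every Borel set $B$ satisfies

$$P(\Phi^{(t)}\in B)\le C\epsilon^\gamma+C\epsilon^{-m-1}|B|.$$

Optimizing $\epsilon$ gives the bound $C|B|^{\gamma'}$ with $\gamma'>0$. Thus $\Phi^{(t)}$ has a density $f_t$. Since $|\{f_t>z\}|\le1/z$, we get $P(f_t(\Phi^{(t)})>z)\le Cz^{-\gamma'}$. Hence $S[\Phi^{(t)}]\ge-C$. ∎

### B. Proof of Lemma 2

For $ct\le1$, use $|Z_k|\le C\binom{\sum_iQ_i}{k}$ and Poisson domination.

For $ct\ge1$, put $M_l=\sum_iw_i^lQ_i$. Expanding the logarithm of the product shows that $Z_k$ is a fixed linear combination of products $\prod_jM_{l_j}$ with $\sum_jl_j=k$. The variable $M_1$ is centered and has cumulants $O(ct)$, so $\|M_1\|_{2k}\le C\sqrt{ct}$. For $l\ge2$, $\|M_l\|_{2k}\le Cct\le C(ct)^{l/2}$. Hölder's inequality completes the proof. ∎

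### C. Proof of Lemma 3

Let $Q$ be the observed count, with law $P(n)$ and mean $\nu=cpt$. Let $G_t$ be its generating function (1), and write $\partial$ for the derivative along $u$. If $U$ is the score of the cluster's trajectory, then $\partial\,\mathbb Ef(Q)=\mathbb E[Uf(Q)]$. Also $|U|\le C(1+t+\text{number of bindings})$.

*Long windows.* We choose a small $\delta>0$, then a much smaller $\eta>0$, and finally a large $t_0$. Let $t\ge t_0$. The hypothesis and Cauchy's estimates give

$$|\partial\Lambda_t(y)|\le C|y|^k\qquad(|y|\le\delta). \tag{9}$$

Put $\psi(y)=(c+y)\Lambda_t'(y)$. Conditioning on the trajectory gives $\operatorname{var}Q\ge(1-c_0)\nu$, so $\psi'(0)=\operatorname{var}Q/(ct)\ge1/C$. For small $\delta$, both $\psi'$ and $\Lambda_t'$ lie between positive constants on $[-\delta,\delta]$.

Suppose $n\ge1$ and $|n-\nu|\le\eta t$. There is then a real $y_0$ with

$$t\psi(y_0)=n,\qquad |y_0|\le C|n-\nu|/t\le\delta/2,\qquad R\equiv c+y_0\asymp n/t.$$

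On the circle $y(\xi)=-c+Re^{i\xi}$,

$$P(n)=\left(\frac cR\right)^n\int_{-\pi}^{\pi}G_t(y(\xi))\,e^{-in\xi}\,\frac{d\xi}{2\pi}. \tag{10}$$

Since Eq. (1) does not depend on $c$, we have $G_t(y)=\mathbb E(1+y)^{Q^*}$, where $Q^*$ is the count at absorption rate $1$. Moreover,

$$|1+y(\xi)|^2=(1+y_0)^2-2(1-c)R(1-\cos\xi).$$

Thus $|1+y(\xi)|\le1+y_0-R\xi^2/C$. Taking $C$ large enough that $y_0-R\xi^2/C\ge-\delta$, we obtain

$$|G_t(y(\xi))|\le G_t(y_0-R\xi^2/C)\le G_t(y_0)\,e^{-n\xi^2/C'}. \tag{11}$$

Divide the integrand of Eq. (10) by $G_t(y_0)$. Near $\xi=0$ its logarithm is $-\frac12tR\psi'(y_0)\xi^2+O(n|\xi|^3)$, where $tR\psi'(y_0)\asymp n$. With Eq. (11), Laplace's method gives

$$P(n)\ge\frac{(c/R)^n\,G_t(y_0)}{C\sqrt n} \tag{12}$$

for all $n$ above some constant $n_0$. For $n\le n_0$, the logarithm is $n(e^{i\xi}-1)-in\xi+O(1/t)$ on the whole circle. The normalized integral is then $e^{-n}n^n/n!+O(1/t)$, so Eq. (12) holds again.

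Now differentiate Eq. (10) with the contour fixed. Where $|y(\xi)|\le\delta$, use Eqs. (9) and (11), together with $|y(\xi)|\le|y_0|+R|\xi|$.

Elsewhere $R|\xi|\ge\delta/2$. This forces $n\asymp t$ and, for small $\eta$, $|1+y(\xi)|\le1-1/C$. Cauchy–Schwarz with $U$ then gives $|\partial G_t|\le Ce^{-t/C}$, with constants independent of $\eta$. Since $G_t(y_0)\ge e^{-C\eta t}$, this part of the contour is exponentially negligible. Dividing by Eq. (12),

$$|\partial\ln P(n)|\le Ct\left(|y_0|+\frac R{\sqrt n}\right)^k\le Ct^{1-k}\left(|n-\nu|+\sqrt n\right)^k. \tag{13}$$

If $n=0$ lies in the range $|n-\nu|\le\eta t$, the final bound follows from $P(0)=e^{t\Lambda_t(-c)}$ and Eq. (9).

We now sum $(\partial P)^2/P$ over this range. If $\nu\ge1$, the cumulant bounds give $\mathbb E(|Q-\nu|+\sqrt Q)^{2k}\le C\nu^k$. The sum is therefore at most $Ct^{2-2k}\nu^k\le Cc^kt^{2-k}$.

If $\nu<1$, the terms $n\ge k$ obey the same bound, because $\mathbb E[Q^{2k};Q\ge k]\le C\nu^k$ by Poisson domination. For $n<k$, note that $c\le C/t_0$. Using the contour $R=c$ in Eq. (10) gives $|\partial P(n)|\le Ctc^k$. Equation (12) and the formula for $P(0)$ give $P(n)\ge\nu^n/C$. These terms contribute at most $Ct^2c^{2k}/\nu^k\le Cc^kt^{2-k}$.

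The remaining values of $n$ contribute at most

$$\mathbb E[U^2;\,|Q-\nu|>\eta t]\le Ct^2\,P(|Q-\nu|>\eta t)^{1/2}.$$

For $c\le\eta/(2e)$, Poisson domination bounds the probability by $(ec/\eta)^{\eta t}$. For larger $c$, use Chernoff's inequality with $\ln\mathbb Ee^{sQ}=t\Lambda_t(c(e^s-1))$. In both cases the probability is at most $Cc^{2m}e^{-t/C}$, which suffices.

*Short windows.* Let $t\le t_0$. If $ct>1/(2m)$, then $c$ is bounded below and $J(u)\le\mathbb EU^2\le C$ suffices. Otherwise put $B_l=\mathbb E\binom Ql$. The absorption rate never exceeds $c$, so $B_{l+1}\le ctB_l$. For $n<k$, Bonferroni's inequality gives

$$P(n)\ge B_n-(n+1)B_{n+1}\ge B_k/2.$$

The indicator of $Q=n$ differs from its interpolating polynomial on $\{0,\dots,k-1\}$ by at most $C\binom Qk$. The expectation of that polynomial has zero derivative. Hence $|\partial P(n)|^2\le CB_k\,\mathbb E[U^2\binom Qk]$.

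The terms $n\ge k$ contribute at most $\mathbb E[U^2;Q\ge k]$, so $J(u)\le C\,\mathbb E[U^2\binom Qk]$. Given the trajectory, each set of $k$ exits is counted with probability at most $c^k$. Both $U$ and the number of exits have bounded moments, so $J(u)\le Cc^k$. ∎

### D. Proof of Lemma 4

A dot denotes the derivative along $u$, so that $\dot p=0$ and $\sum_\alpha\dot\mu_\alpha=0$. It suffices to prove

$$|\partial_u\mathbb Ef(Y(t))|^2\le Cd\,\operatorname{var}f(Y(t)) \tag{14}$$

for finitely supported $f$. The lemma then follows by taking $f=\dot P/P$ on increasing finite sets.

Define

$$\rho_s(x,Y)=P(Y(s)=Y\mid x(s)=x),\qquad \sigma_s(x,Y)=P(Y(s)=Y\mid x(0)=x),$$

$$F_s(x,Y)=\sum_{Y'}f(Y+Y')\,\sigma_{t-s}(x,Y'),\qquad D_{i\alpha}g(x)=g(x^{i\alpha})-g(x^{i0}).$$

Time reversal preserves the law of the trajectory of $x$, turns counted exits into counted bindings, and exchanges $\rho$ with $\sigma$. In both time directions, the uncounted transitions $0\leftrightarrow\alpha$ have rates between positive constants.

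*Step 1: rewriting the perturbation.* Define two one-site operators that change only the species of a bound molecule:

$$T^+g(\alpha)=\frac{\dot\mu_\alpha}{\mu_\alpha}\,[g(\alpha)-g(1)]\quad(\alpha\ge1),\qquad T^-g(1)=\frac1{\mu_1}\sum_{\beta\ge1}\dot\mu_\beta\,g(\beta).$$

All other rows are zero. Both satisfy $T^\pm1=0$ and $\pi T^\pm=\dot\pi$. Let $T_s=T^-$ for $s\le t/3$ and $T_s=T^+$ for $s\ge2t/3$, with linear interpolation between. Put $\mathcal T_s=\sum_iT_{s,i}$.

The operator $\mathcal T_s$ commutes with permutations of receptors and with multiplication by functions of the occupancies. It therefore commutes with $H$. It also commutes with each $A_i$, since $T_{s,i}A_i=A_iT_{s,i}=0$.

Duhamel's formula gives

$$\partial_u\mathbb Ef=\mathbb E[\mathcal T_0F_0]+\int_0^t\mathbb E[\dot LF_s]\,ds,$$

where functions with index $s$ are evaluated at $(x(s),Y(s))$. Since $\mathcal T_tF_t=0$, the first term equals $-\int_0^t\frac d{ds}\mathbb E[\mathcal T_sF_s]\,ds$. The commutation relations then yield

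$$\partial_u\mathbb Ef=\int_0^t\sum_i\mathbb E[V_{s,i}F_s]\,ds,\qquad V_s=\dot L_1+T_sL_1-L_1T_s-\frac{dT_s}{ds},$$

where $L_1$ is the one-site generator. Thus $V_s$ contains no hopping rates.

We have $V_s1=0$ and $\pi V_s=\partial_u(\pi L_1)=0$. We may therefore subtract the values at $x_i=0$ on both sides of $V_s$. With $\langle\cdot\rangle$ denoting the average over $x\sim\pi$, this gives

$$\partial_u\mathbb Ef=\sum_{\alpha,\beta\ge1}\int_0^t\!ds\;\pi_\alpha V_s(\alpha,\beta)\sum_{i,Y,Y'}f(Y+Y')\,\big\langle D_{i\alpha}\rho_s(\cdot,Y)\,D_{i\beta}\sigma_{t-s}(\cdot,Y')\big\rangle. \tag{15}$$

For $\alpha,\beta\ge1$,

$$V_s(\alpha,\beta)=(r_\alpha-r_\beta)\,T_s(\alpha,\beta)-\frac{dT_s}{ds}(\alpha,\beta).$$

These entries are bounded for $t\ge1$. Those with $\alpha\ge\beta$ vanish for $s<t/3$, and those with $\alpha<\beta$ vanish for $s>2t/3$.

*Step 2: comparing species.* For $\alpha\ge\beta\ge1$,

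$$\sigma_s(x^{i\alpha},Y)\le C\sigma_s(x^{i\beta},Y),\qquad \rho_s(x^{i\alpha},Y)\le C\rho_s(x^{i\beta},Y). \tag{16}$$

To see this, follow the molecule initially at $i$ and relabel it from $\alpha$ to $\beta$. This maps trajectories bijectively and preserves their counts. Binding and hopping rates are unchanged. The survival factor can only increase, because $r_\beta\le r_\alpha$. At most one exit rate changes, by a bounded factor. This proves the first inequality. The same argument in reversed time proves the second.

*Step 3: entropy production.* We control gradients by an entropy increment, an idea used for random walks in Ref. [14]. The process $(x,Y)$ preserves the product of $\pi$ and counting measure on $\mathbb Z^d$, and $\rho_s$ is its density with respect to that measure. Let $S_s=S[Y(s)\mid x(s)]$. Summing over transitions $z\to z'$ of this process, with $z=(x,Y)$ and rates $k(z,z')$,

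$$\frac{dS_s}{ds}=\sum_{z\to z'}\pi(x)\,k(z,z')\left[\rho_s(z)\ln\frac{\rho_s(z)}{\rho_s(z')}-\rho_s(z)+\rho_s(z')\right].$$

Each bracket is at least $(\sqrt{\rho_s(z)}-\sqrt{\rho_s(z')})^2$. Keeping only uncounted bindings gives

$$\int_{t/3}^t\sum_{i,\alpha,Y}\big\langle(D_{i\alpha}\sqrt{\rho_s})^2\big\rangle\,ds\le C\,(S_t-S_{t/3}). \tag{17}$$

To justify the infinite sums, first replace $\rho\ln\rho$ by $(\rho+\epsilon)\ln(\rho+\epsilon)-\epsilon\ln\epsilon$. Then let $\epsilon\downarrow0$, using monotone convergence and Fatou's lemma.

Let pool $j$ contain $N_j$ receptors. By Eq. (2), $\operatorname{var}Y_j(s)\le\mathbb EY_j(s)=cpN_js$. The maximum-entropy bound for integer variables gives

$$S_t\le\frac12\sum_j\ln(N_jt)+Cd.$$

For a lower bound, condition on the entire trajectory of $x$. The $Y_j$ become independent. Each is a sum of $E_j$ independent Bernoulli variables, where $E_j$ is the number of exits in the pool. For fixed $c$, their parameters stay away from $0$ and $1$. The largest atom of the sum is therefore at most $C/\sqrt{1+E_j}$. Since $E_j\ge Y_j$,

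$$S_{t/3}\ge\frac12\sum_j\mathbb E\ln\big(1+Y_j(t/3)\big)-Cd\ge\frac12\sum_j\ln(N_jt)-Cd.$$

The last step uses Chebyshev's inequality: $Y_j(t/3)$ is below half its mean with probability at most $C/(N_jt)$. Thus the right side of Eq. (17) is at most $Cd$. The same proof applies in reversed time.

*Step 4: conclusion.* The process $F_s(x(s),Y(s))$ is a martingale ending at $f(Y(t))$. Keep only the uncounted transitions $0\leftrightarrow\beta$ in its quadratic variation. This gives

$$\int_0^t\sum_{i,\beta,Y}\Big\langle\big[\rho_s(x^{i\beta},Y)+\rho_s(x^{i0},Y)\big](D_{i\beta}F_s)^2\Big\rangle\,ds\le C\operatorname{var}f. \tag{18}$$

Consider a term of Eq. (15) with $\alpha\ge\beta$. It is supported on $s\ge t/3$, and its sum over $Y'$ produces $D_{i\beta}F_s$. By Eq. (16),

$$|D_{i\alpha}\rho_s|\le C\,|D_{i\alpha}\sqrt{\rho_s}|\;\big[\rho_s(x^{i\beta},Y)+\rho_s(x^{i0},Y)\big]^{1/2}.$$

Cauchy–Schwarz with Eqs. (17) and (18) bounds this term by $C\sqrt{d\operatorname{var}f}$.

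A term with $\alpha<\beta$ is supported on $t-s\ge t/3$. Time reversal exchanges $(\rho,\alpha,s)$ with $(\sigma,\beta,t-s)$ and preserves $\operatorname{var}f$, so the same estimate applies. Summing the $m^2$ terms proves Eq. (14). ∎
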